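# On the Topologies That Make Joint Caching and Routing Tractable, With and Without Congestion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how topology determines the complexity of minimizing access delay in the joint caching and routing problem of Dehghan et al., with unit-size files and heterogeneous demands and delays. Two caches *overlap* if they share a user, and we treat every class of overlap graphs closed under topological minors. The problem is strongly NP-hard if the class contains all stars, all combs, or all tripods. On every other such class, we solve the congestion-sensitive (M/M/1) problem exactly in randomized pseudo-polynomial time, even when a cache hit can be slower than the back-end path. We also approximate its delay within $1+\varepsilon$ in randomized time polynomial in the input size, $1/\varepsilon$ and $1/(1-\rho)$, where $\rho$ bounds the back-end utilization of an optimal solution. Without congestion, these classes split into two explicit families. The first is solvable in deterministic polynomial time. On the second, the problem lies between the bipartite and general versions of minimum-weight exact matching. Finally, when every cache has a user of its own, we characterize the networks on which the congestion-insensitive linear relaxation is always exact. This replaces the odd-cycle criterion conjectured by Dehghan et al.

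## I. Introduction

When the coverage areas of caches overlap, the best content for one cache depends on what its neighbors store. A congested back-end path adds a second coupling, because every request sent over it delays all the others.

Dehghan et al. [1] formulated this problem for a congestion-insensitive (CI) and a congestion-sensitive (CS) back-end path. They proved both versions NP-complete, the second already for one cache, and gave a $(1-1/e)$ guarantee. They solved the CI problem for two caches by showing that its linear relaxation is exact. They conjectured that exactness and polynomial solvability persist whenever the user-cache graph has no cycle of length $4k+2$.

Later work on hit-rate maximization gave exact algorithms for a bounded number of caches or users [3], [4], and hardness on networks of bounded treewidth [3]. We ask which topologies are tractable when the numbers of caches, users and files all grow, and how the answer changes under congestion.

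We consider classes of overlap graphs closed under topological minors. Such a class is *thin* if it omits some star, some comb and some tripod (Section III). Our contributions are the following.

- **CS model.** The problem has a randomized pseudo-polynomial algorithm on thin classes and is strongly NP-hard on all others (Theorem 3). The main new tool is a $2\times2$ polynomial matrix of determinant one, which cancels infeasible routings inside a Pfaffian.
- **Approximating the CS delay.** There is a deterministic FPTAS when components have bounded size. On other thin classes there is a randomized scheme whose running time is also polynomial in $1/(1-\rho)$, and an FPTAS would solve bipartite minimum-weight exact matching (Theorem 4).
- **CI model.** We separate the classes into polynomial, exact-matching-hard and strongly NP-hard ones (Theorem 1). Odd rings of caches, suspected in [1] of causing the hardness, are polynomial. Even rings are equivalent to bipartite minimum-weight exact matching.
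- **The relaxation.** We extend the two-cache theorem of [1] to *zone forests*. If every cache has a user of its own, no other network has an always-exact relaxation (Theorem 2).

Sections II and III give the model and definitions. Sections IV and V treat the two delay models, and Section VI treats approximation. Section VII discusses earlier work and Section VIII concludes. The longer proofs are in the appendices.

## II. Network Model

We use the model of [1]. There are $N$ users, $M$ caches and $K$ unit-size files. Cache $m$ has integer capacity $0\le C_m\le K$. User $i$ reaches a set $\Gamma(i)$ of caches and is *local* if $|\Gamma(i)|=1$. A *request* is a pair $(i,j)$ of a user and a file. It has rate $r_{ij}\ge0$, and the rates sum to $\lambda$.

User $i$ has hit delay $d^h_{im}$ at cache $m\in\Gamma(i)$ and access delay $d^b_i$ on the uncached path to the back-end. A miss at a cache is slower than a hit there. Let $\bar d_i\le\infty$ be the smallest miss delay of user $i$, with $\bar d_i=\infty$ if $\Gamma(i)=\emptyset$. Finite data are nonnegative rationals written in binary.

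A load $L$ on the uncached path adds $g(L)$ to the total delay. In the CS model, $g(L)=L/(\mu-L)$ for $L<\mu$ and $g(L)=\infty$ otherwise, and $d^b_i$ is unrelated to the other delays. In the CI model $g=0$, and following [1] we take $d^h_{im}\le d^b_i\le\bar d_i$.

## III. Problem Formulation

A *placement* is an $x\in\{0,1\}^{K\times M}$ with $X_m:=\sum_jx_{jm}\le C_m$ for all $m$. The best cached path for $(i,j)$ has delay
$$d_{ij}(x)=\min\big(\{\bar d_i\}\cup\{d^h_{im}:m\in\Gamma(i),\ x_{jm}=1\}\big).$$
Let $u_{ij}\in[0,1]$ be the fraction of the request sent over the uncached path. We minimize the total delay
$$\sum_{i,j}r_{ij}\big[(1-u_{ij})d_{ij}(x)+u_{ij}d^b_i\big]+g\Big(\sum_{i,j}r_{ij}u_{ij}\Big),\tag{1}$$
which is $\lambda$ times the average delay. Storing more never hurts, so we consider only *full* placements, those with $X=C$.

The *overlap graph* $H$ has the caches as vertices, two being adjacent if some user reaches both. We use four families of trees:

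- The *$t$-star* is $K_{1,t}$.
- The *$t$-comb* is a $t$-vertex path, its spine, with a leaf attached to each vertex.
- The *$t$-tripod* is a center with three paths (legs) of $t$ vertices attached.
- The *$t$-fork* is a center with legs of $t$, $t$ and $1$ vertices.

Throughout, $\mathcal H$ is a fixed class of graphs closed under topological minors. That is, if a member contains a subdivision of a graph, that graph is also a member. The class is *thin* if it omits some star, some comb and some tripod. The problem *on $\mathcal H$* allows all instances with $H\in\mathcal H$. Exponents in running times may depend on $\mathcal H$.

**Problem 1 (Minimum-Weight Exact Matching, MWEM).** Given a graph with red and blue edges, integer edge weights in binary, and an integer $k$, find a lightest perfect matching with exactly $k$ red edges, or report that there is none.

MWEM has a randomized pseudo-polynomial algorithm [10], [12]. We know of no polynomial algorithm for it, even on bipartite graphs. Adding a constant to all weights makes them nonnegative. Reductions to and from MWEM are polynomial-time Turing reductions.

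## IV. Congestion-Insensitive Uncached Path

Put $w_{ijm}=r_{ij}(d^b_i-d^h_{im})\ge0$ for $m\in\Gamma(i)$. Minimizing (1) is equivalent to maximizing the saving:
$$\max\sum_{i,j,m} w_{ijm}p_{ijm}\quad\text{s.t.}\quad\sum_mp_{ijm}\le1,\quad0\le p_{ijm}\le x_{jm},\quad X_m\le C_m.\tag{2}$$
The *relaxation* allows $x_{jm}\in[0,1]$. It is *exact* if this does not change the optimal value.

**Theorem 1.** *Consider the CI problem on $\mathcal H$.*

*(a) If $\mathcal H$ is thin and omits some fork and some cycle, the problem is solvable in deterministic polynomial time.*

*(b) If $\mathcal H$ is thin and contains all forks or all cycles, the problem reduces to MWEM, and bipartite MWEM reduces to it.*

*(c) If $\mathcal H$ is not thin, the problem is strongly NP-hard.*

### A. Hardness

Local users can simulate arbitrary *prices* $\phi_{jm}$ for storing file $j$ at cache $m$. Let $\Phi=\max|\phi_{jm}|$. Give a local user of $m$ the delays $d^h=0$, $d^b=1$ and the rates $\Phi-\phi_{jm}$. Its delay is $\sum_j\phi_{jm}x_{jm}-\Phi X_m$ plus a constant, and $X_m=C_m$ is fixed.

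**Lemma 1.** *Let $H$ be a graph with capacities $C$. For each file $j$, let $T_j$ be a subtree of $H$ with color classes $P_j,Q_j$, and let $w_j\ge0$ be an integer. Create one user per edge and one local user per vertex, all with $d^h=0$ and $d^b=1$. One can compute integer rates and an integer $\kappa$, polynomially bounded in $M$, $K$ and $\sum w_j$, such that for every full placement:*

- *if each file $j$ is stored exactly on $P_j$ or exactly on $Q_j$, the delay is $\kappa$ plus the total weight of the files stored on their $P_j$;*
- *otherwise the delay exceeds $\kappa+\sum w_j$.*

*Proof.* For $z\in\{0,1\}^M$ let
$$\psi_j(z)=\sum_{m\notin T_j}z_m+\sum_{mm'\in E(T_j)}(z_m+z_{m'}-1)^2 .$$
This is $0$ at the indicator vectors of $P_j$ and $Q_j$, and at least $1$ elsewhere. Let $\Omega=1+\sum w_j$. Charge file $j$ the cost $\Omega\psi_j(z)+w_jz_m$ for a fixed $m\in P_j$. If $P_j$ is empty, use $w_j(1-z_m)$ with $m\in Q_j$ as the last term.

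For binary values, $(z+z'-1)^2=2(1-z)(1-z')+z+z'-1$. The product terms are obtained by letting the user of each edge of $T_j$ request $j$ at rate $2\Omega$. The remaining terms are prices and constants. ∎

Let $H$ be bipartite with sides $P,Q$. We are given weighted connected vertex sets $S_j$ and *demands* $c_m$, and we want a lightest subfamily covering each vertex $m$ exactly $c_m$ times. If $m$ lies in $n_m$ sets, we may assume $0\le c_m\le n_m$.

This covering problem reduces to caching on $H$. Apply Lemma 1 to spanning trees of the $S_j$, with $P_j=S_j\cap P$. Set $C_m=c_m$ on $P$ and $C_m=n_m-c_m$ on $Q$. Choosing $S_j$ corresponds to storing $j$ on $P_j$.

*Proof of Theorem 1(c).* We use zero weights and two NP-complete problems from [15].

For stars and combs, take an instance of Exact Cover by 3-Sets on $3n$ elements. The elements are the leaves and have demand $1$. A triple becomes its three leaves together with the center, or with the whole spine. Center and spine vertices have demand $n$.

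For tripods, take an instance of 3-Dimensional Matching with triples in $\{1,\dots,n\}^3$. The triple $(a,b,c)$ becomes the center together with the first $a$, $b$ and $c$ vertices of the three legs. The center has demand $n$, and the $s$-th vertex of each leg has demand $n-s+1$. The demands are met if and only if exactly one chosen set ends at each vertex of each leg. ∎

*Proof of the lower bound in Theorem 1(b).* Take a bipartite MWEM instance with sides $A,B$ of size $n$.

On the $n$-fork, the edge $(a,b)$ becomes the center together with the first $a$ and $b$ vertices of the two long legs. The short leg is added if the edge is red, and the set keeps the weight of the edge. The short leg has demand $k$, and the other demands are as for tripods.

For cycles, replace each edge $e=ab$ by a path $a,b_e,a_e,b$, with the weight of $e$ on $ab_e$. Perfect matchings correspond, and $a_eb_e$ is used exactly when $e$ is not.

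Take an even cycle of caches with one edge for each vertex of the new graph. Starting after a cache $0$, write these vertices clockwise on the edges of the cycle in this order:

1. the vertices of $A$;
2. the pair $a_e,b_e$ for each blue $e$, and the pair $b_e,a_e$ for each red $e$;
3. the vertices of $B$.

An edge of the new graph becomes the set of caches passed clockwise from its $a$-end to its $b$-end. Cache $0$ lies precisely in the sets of the edges $a_eb_e$ with $e$ red. Give it demand (number of red edges) $-\,k$. Moving clockwise, raise the demand by one at each $a$-vertex and lower it by one at each $b$-vertex. These jumps say that the chosen edges form a perfect matching. The demand at cache $0$ says that exactly $k$ red edges are used. ∎

### B. Special Case: Zone Forests

Each user with at least three caches forms a *zone* by itself. All users that reach exactly the same two caches together form one zone. The *zone graph* joins each zone to its caches. A network is a *zone forest* if this graph is acyclic and each cache lies in at most two zones.

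Examples are all two-cache networks and all networks whose overlap graph is a path. Users may reach arbitrarily many caches, so zone forests are not covered by Theorem 1(a).

**Theorem 2.** *On a zone forest the relaxation of (2) is exact, and (2) is solved by one minimum-cost flow computation with $O(KM)$ arcs. If every cache has a local user and the network is not a zone forest, the relaxation is inexact for some choice of files, rates, delays and capacities.*

*Proof.* See Appendix A. ∎

### C. Special Case: Thin Classes

**Lemma 2.** *Let $\mathcal H$ be thin. The vertices of a connected $H\in\mathcal H$ can be partitioned in polynomial time into* threads *and* junctions *such that:*

1. *Each thread is an induced path of at least six vertices, all of degree two in $H$, and both its ends are adjacent to junctions.*
2. *The junctions are connected and pairwise nonadjacent, and their total size is bounded in terms of $\mathcal H$.*
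3. *Each junction has at most two outside neighbors, its* ports*. If $\mathcal H$ omits some fork and some cycle, it has at most one.*

*Proof.* In each family, every member is a topological minor of the next. So one $t\ge3$ serves for all the omitted graphs. All degrees are below $t$.

Suppose $s$ vertices have degree at least three. Greedily choose at least $s/t^2$ of them with disjoint closed neighborhoods, and extend their stars to a spanning tree. No path of this tree has $t$ vertices of tree-degree at least three, since that would give a subdivided $t$-comb. Suppressing the degree-two vertices therefore leaves a tree of bounded degree and diameter. Hence $s$ is bounded, and so is the number of leaves of $H$.

Let $B$ be the set of vertices of degree other than two, or a single vertex if $H$ is a cycle. Then $H-B$ consists of boundedly many paths. The threads are those with at least $2t$ vertices, and the junctions are the components left by deleting the threads. This gives 1 and 2.

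Each port begins a tail of $t$ vertices in its thread, and these tails are disjoint. A junction with three ports would thus give a subdivided $t$-tripod.

Finally, suppose the $t$-fork and the $t$-cycle are omitted and a junction $J$ has two ports. Then $H$ is not a cycle. Take a shortest path between the ports through $J$. If it covered $J$, all vertices of $J$ would have degree two, although $J$ meets $B$. So some vertex of $J$ off the path is adjacent to its interior, giving a subdivided $t$-fork. ∎

Each $\Gamma(i)$ is a clique, and no thread vertex lies in a triangle. We can therefore *assign* each user with $\Gamma(i)\neq\emptyset$ either to a thread edge containing $\Gamma(i)$, or to a junction that contains $\Gamma(i)$ once its ports are added. The *pattern* of a file on a set of caches is its placement restricted to that set.

Appendix B uses this decomposition to prove the upper bounds in Theorem 1, and also the following.

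**Proposition 1.** *The CI problem is polynomial when $H$ is an odd cycle. On even cycles it is equivalent to bipartite MWEM.*

### D. Complexity Discussion

Cycles of length $4k+2$ do not govern the complexity. By Theorem 2, the relaxation is already inexact on a network of four caches whose user-cache graph is a tree. The hard tripod instances have user-cache graphs that are trees of maximum degree four. In the other direction, odd rings contain the suspected cycles and are polynomial.

## V. Congestion-Sensitive Uncached Path

The CS problem is NP-hard for one cache [1], by a reduction from Partition. We determine where it is strongly NP-hard.

**Theorem 3.** *If $\mathcal H$ is thin, CS instances on $\mathcal H$ whose rates and finite delays are integers at most $W$ can be solved exactly, with high probability, in time polynomial in the input size and $W$. If $\mathcal H$ is not thin, the CS problem on $\mathcal H$ is strongly NP-hard, even for $\mu=3\lambda$.*

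### A. Hardness

In the instances of Theorem 1(c), let every miss delay be $2$ and let $\mu=3\lambda$. Then $0\le g\le1/2$. The CS delay of a placement thus exceeds its CI delay, an integer, by an amount in $[0,1/2]$. This proves the second statement.

### B. Trading Delay Against Load

We track pairs (delay excluding $g$, back-end load) and compare them coordinatewise.

**Definition 1.** A *policy* gives each request $(i,j)$ an ordered list of caches from $\Gamma(i)$, a vector $(a_m,0)$ for each listed cache $m$, and a *default* vector $(a_0,\ell)$. All entries are nonnegative. Under a placement $x$, the *available* options are the default and the listed caches that store $j$.

Let $f(x)$ be the total vector when each request uses its first available listed cache, or its default if there is none. Let $R(x)$ be the set of points that are at least some total vector obtained by splitting requests fractionally among their available options.

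**Lemma 3.** *Let $\mathcal H$ be thin. Given a policy with integer entries at most $W$, a randomized algorithm lists full placements in time polynomial in the input size and $W$. With failure probability exponentially small in the input size, every full $x$ has a listed $x'$ with $f(x)\in R(x')$.*

*Proof.* See Appendix C. ∎

The difficulty lies at two adjacent caches whose common users have opposite preferences. If one cache stores a file, some users fall back on their second choice. This lowers the load but may raise the delay. A direct matching gadget for these fallbacks also admits vectors that no routing attains. The next lemma cancels them. We write $\tau^q=\tau_1^{q_1}\tau_2^{q_2}$.

**Lemma 4.** *Let $q,q'\in\mathbb Z^2$ have nonpositive second coordinates. There is a $2\times2$ matrix over $\mathbb Z[\zeta,\tau_1^{\pm1},\tau_2^{\pm1}]$ with determinant $1$, whose exponents are polynomially bounded in the entries of $q,q'$, such that:*

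1. *The exponent $q$ of $\tau$ occurs in the first row, and $q'$ occurs in the second.*
2. *Each exponent of $\tau$ in the first row is at least $sq$ for some $s\in[0,1]$. The same holds for the second row and $q'$.*
3. *Within an entry, different terms have different powers of $\zeta$.*

*Proof.* Swapping both the rows and the columns exchanges the roles of $q$ and $q'$. If $q\le0$, take
$$\begin{pmatrix}\tau^q&0\\ \tau^{q'}&\tau^{-q}\end{pmatrix}.$$
By symmetry we may now assume $q_1,q_1'>0$ and $q_2/q_1\le q_2'/q_1'$. Put $\alpha=q_1/q_1'$, so that $q\le\alpha q'$, and let $k=\lceil\alpha\rceil$. Take
$$\begin{pmatrix}\tau^q&-\sum_{h=0}^{k-1}\zeta^h\tau^{hq'}\\[2pt] 1-\zeta\tau^{q'}&\zeta^k\tau^{kq'-q}\end{pmatrix}.$$
The determinant is $\zeta^k\tau^{kq'}+(1-\zeta^k\tau^{kq'})=1$. For $h<k$ we have $hq'\ge(h/\alpha)q$ with $h/\alpha<1$. Also $kq'-q\ge(k-\alpha)q'$ with $0\le k-\alpha<1$. Properties 1 and 3 hold by inspection. ∎

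### C. The Exact Algorithm

*Proof of the first statement of Theorem 3.* Discard requests of rate zero, and assume the optimum is finite. For a fixed $x$, order the requests lexicographically by the key $(d_{ij}(x)-d^b_i,\,i,\,j)$. Moving back-end load from a request to one with a larger key does not increase (1).

Hence some optimal routing has a *pivot* request. Larger keys use the back-end, smaller keys use the cached path, and only the pivot may be split. The best split solves a quadratic equation, so placements can be evaluated and compared exactly in polynomial time.

Let $x^*$ be optimal. Enumerate its pivot and the cached option of the pivot, which is a hit at a specified cache or a miss. This fixes the pivot key. Call a finite delay $d$ *acceptable* for $(i,j)$ if $(d-d^b_i,i,j)$ is below the pivot key. Give each non-pivot request the following policy:

- List the caches whose hit delay is acceptable and at most $\bar d_i$, in increasing order of hit delay, with vectors $(r_{ij}d^h_{im},0)$.
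- Let the default be $(r_{ij}\bar d_i,0)$ if $\bar d_i$ is acceptable, and $(r_{ij}d^b_i,r_{ij})$ otherwise.

On $x^*$ this reproduces the optimal routing of the non-pivot requests.

To *block* a default, replace it by $(\Omega,0)$, where $\Omega$ is one more than $NK$ times the largest unblocked entry. Suppose $x^*$ uses no blocked default and $f(x^*)\in R(x')$. The first coordinate of $f(x^*)$ is below $\Omega$, so every blocked request has an available listed cache under $x'$. Moving its default share to that cache only lowers the total. Thus $x'$ attains a vector at most $f(x^*)$ without blocked defaults.

If the cached option of the pivot is a miss, drop the pivot. If it is cache $m$, give the pivot the list $(m)$, the vector $(0,0)$ and a blocked default.

Lemma 3 now lists an $x'$ that keeps the pivot's option available and serves the other requests with no more delay and no more load than $x^*$. Splitting the pivot as in the optimum shows that $x'$ is optimal. We return the best placement over all lists. ∎

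## VI. Approximation Algorithms

The guarantees below concern the delay (1) itself, with all numbers in binary. Let $0<\varepsilon\le1$.

**Theorem 4.** *Consider the CS problem on $\mathcal H$.*

*(a) If the components of graphs in $\mathcal H$ have bounded size, there is a deterministic FPTAS.*

*(b) Let $\mathcal H$ be thin. Given $\rho<1$ such that some optimal solution has load at most $\rho\mu$, a $(1+\varepsilon)$-approximation can be found with high probability in time polynomial in the input size, $1/\varepsilon$ and $1/(1-\rho)$. In the CI model the same holds without $\rho$.*

*(c) If $\mathcal H$ is thin with unbounded components, an FPTAS would solve bipartite MWEM in polynomial time.*

*(d) If $\mathcal H$ is not thin, a scheme as in (b) would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* (b) Build the policy of Section V-C, and let $f(x^*)=(f_1,f_2)$. For $s=1,2$, enumerate a number $B_s$, zero or a power of two, with $f_s\le B_s\le2f_s$. There are polynomially many choices.

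Remove every listed cache and block every default whose vector is not at most $(B_1,B_2)$. The placement $x^*$ uses none of them. Put $\eta=\varepsilon(1-\rho)/4$. If $B_s>0$, round coordinate $s$ of the remaining vectors up to a multiple of $\eta B_s/(2NK)$. Measured in these units, and with $\Omega$ chosen afterwards, all entries are polynomially bounded integers.

Rounding adds at most $\eta f_s$ to coordinate $s$ of $f(x^*)$. Lemma 3 therefore yields a solution whose non-queueing delay and load are within a factor $1+\eta$ of those of the optimum. For $L\le\rho\mu$,
$$g((1+\eta)L)\le\frac{1+\eta}{1-\eta/(1-\rho)}\,g(L)\le(1+\varepsilon)g(L).$$
In the CI model, take $\eta=\varepsilon$.

(a) Proceed as in (b) with $\eta=\varepsilon$, but bound and round only the first coordinate. Replace Lemma 3 by dynamic programming over the components and, within each component, over the files. Each step tries the boundedly many patterns that use no blocked default. A state consists of the rounded delay so far and the occupancies in the current component. For each state keep the smallest exact load. One of the final solutions has no more load than the optimum and at most $1+\varepsilon$ times its non-queueing delay.

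(c) The class has bounded degree and unbounded components, so it contains all paths. It suffices to decide whether a bipartite graph with $n$ vertices per side has a perfect matching with exactly $k$ red edges and weight at most $T$. We may assume $T<\Omega:=1+\sum w_e$.

Add $\Omega$ to every blue weight. The question is now whether some perfect matching has *at most* $k$ red edges and new weight at most $T'=T+\Omega(n-k)$. Cap $T'$ at the sum of the new weights.

Use the fork construction without its short leg, with the center on side $Q$. Let $B=\kappa+T'$. By Lemma 1, the full placements that leave a rate of at most $B$ without a hit correspond to the perfect matchings of new weight at most $T'$. If $B<0$, the answer is no.

Otherwise give these users $d^h=d^b=0$ and $\bar d=\infty$, and set $\mu=B+\frac12$. Exactly the placements just described have finite delay, and for them $g\le2B$. Add a local user at the center that requests each red file at rate $1$, with $d^h=0$ and $d^b=\bar d=\Delta:=4B+4$.

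The center omits exactly the chosen files. A matching with $s$ red edges therefore has delay in $[\Delta s,\Delta(s+\frac12)]$. An approximation with $\varepsilon=1/(2k+2)$ decides the question.

(d) The instances of Section V-A have $\rho=1/3$, polynomially bounded delays, and a gap of at least $1/2$ between yes- and no-instances. An inverse polynomial $\varepsilon$ distinguishes them. ∎

## VII. Related Work

NP-hardness of caching with overlapping coverage goes back to Shanmugam et al. [2]. Ganian, Mc Inerney and Tsigkari [3] studied the parameterized complexity of hit-rate maximization and proved it hard under the usual width restrictions. The star case of Theorem 1(c) is essentially theirs, and that case already contradicts the conjecture of [1] unless P = NP.

Dynamic programs for a constant number of caches appear in [3], [5], and Theorem 4(a) adapts that idea. Pintér and Stangl [4] showed that the hit-rate problem with equal file sizes is fixed-parameter tractable in the number of caches. Constant-factor approximations are known for metric data placement [6]. The models in [2]–[6] have no queueing delay.

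The closest combinatorial results concern list multicoloring, a feasibility problem in which colors play the role of files. Marcotte and Seymour [7] treated edge multicoloring of trees. Marx [8] gave a polynomial algorithm for odd cycles, and randomized matching-based algorithms for even cycles and graphs with few cycles. He also proved the vertex version hard on binary trees [9]. The positive half of Theorem 2 and the algorithms of Proposition 1 are weighted caching counterparts of [7], [8].

The Pfaffian method is due to Lovász [11], and its use for exact weights follows [10], [12]. The rounding in Section VI follows Papadimitriou and Yannakakis [13]. Du [16] has announced a deterministic polynomial algorithm for unweighted bipartite exact matching, which we do not use.

To our knowledge, the classifications in Theorems 1, 3 and 4, the converse in Theorem 2, and the use of Lemma 4 to handle congestion are new.

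## VIII. Conclusion

On classes of overlap graphs closed under topological minors, stars, combs and tripods mark the boundary between randomized pseudo-polynomial solvability and strong NP-hardness. Congestion does not move this boundary, but it changes the picture on the tractable side. A path of caches is a flow problem without congestion, while with congestion an FPTAS would solve bipartite MWEM.

Whether the classes of Theorem 1(b) are polynomial depends on the status of MWEM, which we do not settle. We also do not improve the $(1-1/e)$ guarantee on unrestricted topologies.

## Appendix A: Proof of Theorem 2

**Zone forests.** Add zones without users until every cache lies in exactly two zones. The caches are then the edges of a forest on the zones. Two-color the zones as *senders* and *receivers*.

The saving of a zone $Z$ on file $j$ is a linear function of $x$ plus $\max_{m\in Z}\omega_{Zjm}x_{jm}$, for some $\omega\ge0$. This is clear for a single user. For a two-cache zone, sum over its users the identity
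$$\max(wz,w'z')=(w-\beta)z+(w'-\beta)z'+\beta\max(z,z'),\qquad\beta=\min(w,w').\tag{3}$$

Build a network with unit arc capacities. For each $(j,m)$ create an arc with its own two endpoints. Its flow is $x_{jm}$, and its profit collects all linear terms, including those of local users.

A sender $Z$ has a hub with supply $\sum_{m\in Z}C_m$. The hub has an arc to the tail of each arc $(j,m)$ with $m\in Z$, and an arc to a node $(Z,j)$ for each $j$. That node has an arc of profit $\omega_{Zjm}$ to the tail of $(j,m)$ for each $m\in Z$. Receivers are the mirror image, with demands.

Every feasible flow has $\sum_{m\in Z}(X_m-C_m)=0$ for all $Z$. Peeling leaves of the forest gives $X=C$. An integral flow thus defines a full placement whose saving is at least the profit.

Conversely, take a solution of the relaxation and raise $x$ until $X=C$. For a zone formed by a user $i$ with at least three caches, send $p_{ijm}$ through $(Z,j)$ to the arc $(j,m)$. For a two-cache zone, send $\min(1,x_{jm}+x_{jm'})$ through $(Z,j)$. Send the remaining flow over the direct arcs. The profit is at least the relaxed saving, because
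$$wp+w'p'\le(w-\beta)x+(w'-\beta)x'+\beta\min(1,x+x').$$
Integrality of minimum-cost flows [14] proves the first statement.

**Other networks.** We can silence a user by giving it zero rates, and make it ignore a cache by setting $d^h_{im}=d^b_i$. The local users supply prices. The gaps below survive small perturbations, so they also occur with strict inequalities between the delays.

Suppose the cost of each file $j$, including prices, has exactly two minimizers $z_j,z_j'\in\{0,1\}^M$. Suppose also that the vectors $v_j=z_j-z_j'$ are linearly independent and that $\sum v_j$ has even entries. Put $C=\frac12\sum(z_j+z_j')$, which is integral.

Averaging the two placements and routings of each file gives a full relaxed solution whose cost is the sum of the minima. A full integral placement of that cost would give $\sum\pm v_j=0$, which is impossible. So the relaxation is inexact. It remains to construct such files in three cases. Write $e_m$ for unit vectors.

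*Case 1: the zone graph is acyclic and a cache $0$ lies in three zones.* Choose a further cache in each zone. These caches $1,2,3$ are distinct. Use the costs $\psi_j$ of Lemma 1 for the three two-edge paths of this star and for the vertex $0$. The vectors are $e_0-e_1-e_2$, $e_0-e_2-e_3$, $e_0-e_1-e_3$ and $e_0$.

*Case 2: the zone graph has a cycle through caches $1,\dots,k$ with $k\ge3$.* Use the costs $\psi_j$ again.

- For odd $k$, take the paths $(1,2)$ and $(2,3,\dots,k,1)$ and the single vertices $3,\dots,k$. Modulo the single vertices, the vectors are $e_1-e_2$ and $e_1+e_2$.
- For even $k$, take the paths $(1,2)$, $(2,3)$ and $(3,\dots,k,1)$ and the single vertices $4,\dots,k$. Modulo the single vertices, the vectors are $e_1-e_2$, $e_2-e_3$ and $e_1+e_3$.

In both cases the vectors are independent, and each cache of the cycle lies in exactly two trees.

*Case 3: two zones share caches $1$ and $2$.* One of them is a user $i$ that also reaches a cache $3$. Give it $d^b=2$ and hit delays $(0,1,0)$ at caches $1,2,3$. Give a user $i'$ of the other zone $d^b=1$ and hit delay $0$ at caches $1,2$. Both ignore their other caches, and all caches other than $1,2,3$ have positive prices. Use three files:

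| Rate of $i$ | Rate of $i'$ | Prices at $1,2,3$ | Minimizers |
|---|---|---|---|
| 3 | 3 | $(2,1,1)$ | $\{1\}$, $\{2,3\}$ |
| 2 | 0 | $(4,1,3)$ | $\{2\}$, $\{3\}$ |
| 0 | 0 | $(0,1,1)$ | $\{1\}$, $\emptyset$ |

The vectors $(1,-1,-1)$, $(0,1,-1)$ and $(1,0,0)$ are independent and have an even sum. ∎

## Appendix B: Upper Bounds in Theorem 1 and Proof of Proposition 1

Components are independent in the CI model, so let $H$ be connected and apply Lemma 2. For a junction $J$, let $c_j(\pi,\sigma)$ be the delay of its users on file $j$ when the file has pattern $\pi$ on the ports and $\sigma$ on $J$.

**Step 1: Eliminating the junction patterns.** Number the patterns by distinct integers $\iota(\sigma)$. Among optimal full placements, fix one that minimizes the sum of $j\cdot\iota(\sigma)$ over all files $j$ and junctions. For each $J$, $\pi$ and pair $\sigma\ne\sigma'$, sort all files lexicographically by the distinct keys
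$$\big(c_j(\pi,\sigma)-c_j(\pi,\sigma'),\ j(\iota(\sigma)-\iota(\sigma'))\big).$$

Every file with patterns $(\pi,\sigma)$ precedes every file with patterns $(\pi,\sigma')$. Otherwise, exchanging the patterns of two such files on $J$ would preserve all occupancies and improve the delay or the tie-break. So some cut in the order separates the two kinds.

Enumerate one cut for each $J$, $\pi$ and unordered pair. There are $(K+1)^{O(1)}$ choices. Say that $\sigma$ beats $\sigma'$ for the files before the cut, and that $\sigma'$ beats $\sigma$ for the others. Let $\sigma_j(\pi)$ be the pattern that beats all others for $j$, or an arbitrary pattern if none does. For the right cuts, every file $j$ with port pattern $\pi$ uses $\sigma_j(\pi)$ in the fixed optimum.

At each junction, group the files by the map $\sigma_j(\cdot)$. There are boundedly many groups. Enumerate the number $n_{G,\pi}$ of files in group $G$ with port pattern $\pi$. Keep only the choices with $\sum_\pi n_{G,\pi}=|G|$ that fill all junctions and ports exactly. If $H$ has no threads, each choice determines a placement and we are done.

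**Step 2: A degree-constrained subgraph.** We build a weighted multigraph with prescribed degrees. A *factor* is an edge set with these degrees, where a loop counts twice.

There is a vertex $(j,e)$ for each file and thread edge, and a vertex $(j,J)$ for each file and junction. Each of the two edges of $H$ at a thread cache $m$ is a thread edge or leads to a junction. Join the two corresponding vertices of file $j$ by an edge representing $x_{jm}$.

- *Thread edge $e=mm'$.* The vertex $(j,e)$ has degree $2$ and two parallel edges to a hub for $e$, whose degree is $2K-C_m-C_{m'}$. By (3), the delay of the users of $e$ on $j$ is an affine function plus $\beta(1-x_{jm})(1-x_{jm'})$ with $\beta\ge0$. Add the linear coefficients to the weights of the $x$-edges, and give the parallel edges weights $0$ and $\beta$.

- *Junction with one port $m$.* Write $c_\pi=c_j(\pi,\sigma_j(\pi))$. The vertex $(j,J)$ has degree $1$ and an edge of weight $c_0$ to a hub for its group $G$, whose degree is $n_{G,0}$. Add $c_1$ to the weight of $x_{jm}$.

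- *Junction with ports $m,m'$.* The vertex $(j,J)$ has degree $2$ and a loop of weight $c_{00}$. It has an edge of weight $\frac12(c_{10}+c_{01}-c_{11})$ to a hub for $G$, whose degree is $n_{G,10}+n_{G,01}$. Add $\frac12(c_{11}+c_{10}-c_{01})$ to the weight of $x_{jm}$, and $\frac12(c_{11}+c_{01}-c_{10})$ to that of $x_{jm'}$. Each port pattern $\pi$ then has a unique completion at $(j,J)$, of weight $c_\pi$. Impose the *side constraints*
$$\sum_{j\in G}x_{jm}=n_{G,10}+n_{G,11},\qquad\sum_{j\in G}x_{jm'}=n_{G,01}+n_{G,11}.$$

A factor that obeys the side constraints realizes all the numbers $n_{G,\pi}$, so junctions and ports are full. The thread hubs force $X_m+X_{m'}=C_m+C_{m'}$, so all thread caches are full. Conversely, every full placement consistent with the enumerated choices extends to such a factor. Its lightest extension has weight equal to its delay, up to a known constant.

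**Step 3: Matching.** We use Tutte's reduction [14]. Replace each vertex by as many copies as its prescribed degree. Replace each edge by two adjacent end nodes, each joined to all copies of its endpoint. An edge is selected when its end nodes are matched to copies. Its weight goes on the edges from one end node to the copies.

Under the hypothesis of Theorem 1(a), no junction has two ports, so there are no side constraints. Edmonds' algorithm for minimum-weight perfect matching [14] proves (a).

In general there are boundedly many side constraints, each prescribing a count between $0$ and $K$. Use the counts as digits in base $K+1$. This gives one equation on a sum of polynomially bounded nonnegative edge labels, which we transfer in the same way as the weights.

Replace each matching edge of label $\ell$ by a path of $2\ell+1$ edges. Put its weight on the first edge and color $\ell$ of the odd-numbered edges red. The result is an MWEM instance, which proves (b).

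**Cycles.** The triangle is covered by (a). On a longer cycle, treat every edge as a thread edge. On an odd cycle, the equations $X_m+X_{m'}=C_m+C_{m'}$ already force $X=C$, so one matching computation suffices.

On an even cycle, add the single side constraint $X_1=C_1$. The multigraph is bipartite: color $(j,e)$ by the parity of $e$, and give the hub of $e$ the other color. Step 3 preserves bipartiteness. The converse reduction in Section IV-A uses only even cycles. ∎

## Appendix C: Proof of Lemma 3

Users without caches add a fixed vector, so we ignore them. Assume first that $H$ is connected, and apply Lemma 2.

We use the Pfaffian identity behind linear matroid parity [11], [12]. For pairs of vectors $(a_s,a_s')$ in a space of dimension $2n$,
$$\operatorname{Pf}\Big(\sum_s\big(a_sa_s'^{\top}-a_s'a_s^{\top}\big)\Big)=\sum_{|S|=n}\det\,(a_s,a_s':s\in S).\tag{4}$$
Our space is a direct sum of blocks, and each vector lies in one block. A determinant in (4) vanishes unless every block receives as many vectors as its dimension. In that case it is, up to sign, the product of the block determinants.

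For each file $j$ and thread cache $m$ we create a pair. It consists of one *end vector* for each of the two edges of $H$ at $m$, and its first vector is multiplied by a new indeterminate $\xi_{jm}$. Selecting this pair means $x_{jm}=1$. A *generic* vector is one whose coordinates are new indeterminates.

**Thread edges.** Fix $e=mm'$ and a file $j$. Let $f_{00},f_{10},f_{01},f_{11}$ be the total policy vectors, under the four patterns, of the requests for $j$ by the users of $e$.

Let $\hat f_{10}$ be their total when the requests whose list begins with $m$ use $m$ and all others use their defaults. This routing is available under pattern $10$. Define $\hat f_{01}$ symmetrically. Checking one request at a time gives
$$\hat f_{10}+\hat f_{01}=f_{00}+f_{11}.\tag{5}$$
It also shows that $q=f_{10}-\hat f_{10}$ and $q'=f_{01}-\hat f_{01}$ have nonpositive load coordinates. Let $U$ be the matrix of Lemma 4 for $q,q'$, with its own indeterminate $\zeta$.

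The edge $e$ has a block of dimension $C_m+C_{m'}$. Take generic vectors $v,v'$ in this block, separately for each file. The end vectors of $(j,m)$ and $(j,m')$ at $e$ are
$$\tau^{\hat f_{10}-f_{00}}(U_{11}v+U_{12}v')\quad\text{and}\quad\tau^{\hat f_{01}-f_{00}}(U_{21}v+U_{22}v').$$
We will multiply the Pfaffian by $\tau^{f_{00}}$. After that, the contribution of $(j,e)$ is as follows.

- Pattern $00$ gives the factor $\tau^{f_{00}}$ and no column.
- Pattern $11$ gives the columns $v,v'$ and the factor $\tau^{f_{11}}$, by (5) and $\det U=1$.
- Pattern $10$ gives the column $v$ or $v'$, with factor $\tau^{\hat f_{10}}U_{11}$ or $\tau^{\hat f_{10}}U_{12}$ respectively. Pattern $01$ is symmetric.

By Lemma 4, the exponent $f_{10}$ occurs for pattern $10$. Every exponent that occurs for it is at least a convex combination of $\hat f_{10}$ and $f_{10}$, and hence at least the total of an available fractional routing. The same holds for pattern $01$.

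**Junctions.** Introduce a variable $\gamma_m$ for each junction cache and each port. There are boundedly many. Let $f_{jJ}(\pi,\sigma)$ be the total policy vector of the users of $J$ on file $j$, and put
$$Z_\pi=Z_{jJ\pi}=\sum_\sigma\tau^{f_{jJ}(\pi,\sigma)}\gamma^{(\pi,\sigma)}.$$
Each junction with a port has a block whose dimension we enumerate in $\{0,\dots,K\}$. This block has a generic vector $y_j$ for each file.

- With one port, $(j,J)$ has a block spanned by a vector $b$, which is the end vector of the port. Add the pair $\big((Z_0/Z_1)b,\ y_j\big)$.
- With two ports, $(j,J)$ has a block with basis $b,b'$, which are the end vectors of the two ports. Add the pairs
$$\big((Z_{01}b+Z_{10}b')/Z_{11},\ y_j\big)\quad\text{and}\quad\big((Z_{00}/Z_{11})b,\ b'\big).$$

For each port pattern $\pi$, exactly one selection of added pairs fills the block of $(j,J)$. Its determinant is $\pm Z_\pi/Z_{\mathbf 1}$, where $\mathbf 1$ is the all-ones pattern. A junction without ports needs no block, and its only port pattern, the empty one, serves as $\mathbf 1$.

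**The polynomial.** Skip choices of dimensions with an odd total. Let $F$ be the Pfaffian (4), multiplied by all the factors $\tau^{f_{00}}$ and $Z_{jJ\mathbf 1}$.

By multilinearity, $F$ is a sum with two indices. The first is a placement $x$ on the threads that satisfies $X_m+X_{m'}=C_m+C_{m'}$ on thread edges and matches the enumerated dimensions. The second is a choice of $v$ or $v'$ for each $(j,e)$ with pattern $10$ or $01$. Each summand is
$$\pm\,\xi^x\cdot(\text{determinants of the generic vectors used})\cdot\prod_{j,e}(\text{factor of }(j,e))\cdot\prod_{j,J}Z_{jJ\pi},$$
where $\pi$ is the pattern of $j$ on the ports of $J$.

The generic determinants are nonzero. Each monomial identifies $x$ and the generic vectors used, so different summands cannot cancel. Within a summand, the powers of the $\zeta$'s identify the term taken from each matrix entry, and the $Z$'s have positive coefficients. So nothing cancels there either.

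Write $\gamma^C=\prod\gamma_m^{C_m}$. This monomial forces junctions and ports to be full, and then the thread equations make every cache full. Call $a\in\mathbb Z^2$ *attained* if the coefficient of $\tau^a\gamma^C$ in $F$ is a nonzero polynomial for some choice of dimensions. We have shown two facts:

- $f(x)$ is attained for every full placement $x$.
- Every attained $a$ arises from a full placement $x'$ and a choice of terms, and every such $x'$ satisfies $a\in R(x')$.

**Computation.** Substitute random integers of polynomial bit length for all indeterminates other than $\tau$ and $\gamma$. By the Schwartz–Zippel lemma, all nonzero coefficients stay nonzero, except with exponentially small probability.

Now $F$ is a Laurent polynomial in boundedly many variables with polynomially bounded exponents. Evaluate it on a grid of positive integers, where no $Z$ vanishes, and interpolate. Each evaluation is the Pfaffian of a rational matrix. This finds all attained vectors in time polynomial in the input size and $W$.

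To recover a placement for an attained $a$, go through the $\xi_{jm}$ and set each to zero if the coefficient remains nonzero. Every surviving $\xi_{jm}$ occurs in every surviving term, so the survivors describe a single placement on the threads. Dynamic programming over partial exponent sums then chooses one term for each $(j,e)$ and one pattern $\sigma$ for each $(j,J)$, with total exponent $(a,C)$.

If $H$ is disconnected, do this for each component. Then form the sums of attained vectors one component at a time, keeping one placement for each sum. There are only polynomially many sums. ∎
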